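# How Many Hyperplanes Can Reweighted Dual Principal Component Pursuit Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) fits a hyperplane to data by $\ell_1$ minimization on the sphere. To learn several hyperplanes, Tsakiris and Vidal apply it repeatedly, each time weighting the points by their distance to the hyperplanes already found. This avoids choosing a threshold for deleting points, but it also distorts the clusters that remain, and existing guarantees do not account for the distortion. We determine its cost. For $n$ random hyperplanes of $\mathbb R^D$ with equal and sufficiently large clusters, exact recovery undergoes a sharp phase transition at $n=\tau_*\sqrt{D\log D}$, where $\tau_*=2.485\ldots$ is explicit. Weighting by the $q$-th power of the distance only divides the constant by $q$. Slightly above the transition, no choice of critical points in the successive problems can avoid failure. We also show that the barrier can be removed without introducing a threshold: if each weighted solution is refined by unweighted linear programs, recovery is exact up to a number of hyperplanes proportional to $D$. The proofs rest on a correlation inequality for the smallest absolute coordinate of a Gaussian vector.

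## 1. Introduction

**Hyperplane Clustering.** Suppose that a finite set $\mathcal X\subset\mathbb R^D$ lies in a union of $n$ unknown hyperplanes, whose normals we wish to find. DPCP (Tsakiris and Vidal, 2018) looks for one normal by solving

$$\min_{\|b\|=1}\ \sum_{x\in\mathcal X}|b^\top x|. \tag{1}$$

Tsakiris and Vidal (2017) gave conditions under which (1) returns the normal of the most populated hyperplane.

**Sequential Learning Without a Threshold.** The classical way to continue is to delete the points near the computed hyperplane, which requires deciding what "near" means. The algorithm SHL-DPCP of Tsakiris and Vidal (2017, Algorithm 1) avoids this decision. Having computed $\hat b_1,\dots,\hat b_m$, it takes

$$\hat b_{m+1}\in\operatorname*{argmin}_{\|b\|=1}\ \sum_{x\in\mathcal X}\Big(\min_{k\le m}|\hat b_k^\top x|\Big)^{q}\,|b^\top x|, \tag{2}$$

with $q=1$. We allow any fixed $q>0$, because multiples of powers are the only continuous positive functions of a distance whose ratios do not depend on the unit of length.

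A correctly identified cluster receives weight zero, just as if it had been deleted. The other clusters, however, are no longer isotropic inside their hyperplanes, and all of them are stretched in nearly the same directions. Is reweighting then as good as deleting, and how many hyperplanes can it handle?

**Contributions.** For random hyperplanes with equal clusters, we prove that (2) recovers all normals below $n=q^{-1}\tau_*\sqrt{D\log D}$ and fails above it (Theorem 3). Exact deletion works for $n$ proportional to $D$, so the weights cost essentially a square root. Even so, the weighted problem continues to point close to a new normal for $n$ proportional to $D$ (Theorem 2). This leads to a modified algorithm, still free of thresholds, that is exact in this larger range (Theorem 4 and Corollary 11). To our knowledge, these are the first recovery guarantees, and the first impossibility results, for the weighted rounds of SHL-DPCP.

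**Notation.** We write $[n]=\{1,\dots,n\}$, $L=\log D$ and $\kappa=\sqrt{2/\pi}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$ may change from line to line. They depend only on $q$ and, in the random model, on the power of $D$ that bounds $n$. The notation $\tilde O$ hides powers of $L$. "With high probability" means with probability tending to $1$ as $D\to\infty$.

**Paper Organization.** Related work is reviewed in §2. The results are stated and discussed in §3 and proved in §4. The modified algorithm appears in §5. Standard concentration estimates are collected in the Appendix.

## 2. Prior Art

**Recovering One Hyperplane Among Many.** For spherically symmetric clusters, Lerman and Zhang (2014) show that $\ell_1$ minimization recovers a subspace that carries more mass than all the others together. The general theorems of Tsakiris and Vidal (2017) also require a dominant cluster. For equal clusters, they treat two hyperplanes, orthogonal hyperplanes, and three equiangular hyperplanes. Tsakiris and Xu (2021) extend the last case to three planes with angles above $60^\circ$. Ding et al. (2021) obtain deterministic and probabilistic guarantees under a geometric notion of dominance. These results concern the unweighted problem. They can be iterated after exact deletion, but they do not describe the effect of the weights in (2).

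**Joint Estimation.** Lerman and Zhang (2011) prove recovery without dominance for an objective that is minimized over all $n$ subspaces simultaneously. That is a different optimization problem from the one-vector problems studied here.

**Linear Programming.** Späth and Watson (1987) attack (1) by the recursion

$$b^+\in\operatorname*{argmin}_{a^\top b=1}\ \sum_{x\in\mathcal X}|b^\top x|,\qquad a\leftarrow b^+/\|b^+\|. \tag{3}$$

Tsakiris and Vidal (2017) give conditions for its finite convergence to a dominant normal. For a single subspace with outliers, Zhu et al. (2018) give conditions under which one step suffices. The last step in our proof of Theorem 4 is of that kind.

**Distance Weights.** Weighting by a power of the distance to earlier solutions is also the idea behind k-means++ (Arthur and Vassilvitskii, 2007). There the weights are used for sampling, and the goal is approximation rather than exact recovery.

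**Gaussian Correlation.** Even convex functions of a Gaussian vector are nonnegatively correlated (Hu, 1997), as are indicators of symmetric convex sets (Royen, 2014). Neither theorem applies to our weight, because $\min_k|z_k|$ does not have convex sublevel sets. We prove the inequality we need by Gaussian integration by parts, in the manner of Price (1958) and Stein (1986).

## 3. Theoretical Contributions

Following Tsakiris and Vidal (2017), we first study a continuous version of the objective and then pass to finite data through a uniformity parameter.

### 3.1 Data model and the sequential algorithm

Let $\mathcal H_1,\dots,\mathcal H_n$ be hyperplanes with unit normals $b_1,\dots,b_n$ and Gram matrix $G=(g_{ij})$. The set $\mathcal X$ consists of $N$ unit vectors from each hyperplane.

In the **random model**, the normals are independent and uniform on the sphere. Given the normals, the points are independent and uniform on the unit spheres of their hyperplanes. We assume that $n$ is at most a fixed power of $D$ and that $N\ge(nD)^{2q+6}$. This sample size has not been optimized.

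A **run** is a sequence $\hat b_1,\dots,\hat b_n$ of global minimizers of (2), with unit weights when $m=0$. It is **exact** if it lists the $n$ normals up to sign and order.

Suppose the normals indexed by $S\subsetneq[n]$ have been found. We always write $m=|S|$ and $U=[n]\setminus S$. Let $B_S$ have columns $(b_k)_{k\in S}$, and set

$$G_S=B_S^\top B_S,\qquad g_i=B_S^\top b_i\quad(i\in U),\qquad w_S(x)=\min_{k\in S}|b_k^\top x|^q,\qquad w_\emptyset=1.$$

Let $x_i$ be a standard Gaussian vector of $\mathcal H_i$, and let $W_S$ be the mean of $w_S$ under the standard Gaussian measure of $\mathbb R^D$. Up to a positive factor, the objective of the next round is

$$\widehat{\mathcal J}_S(b)=\frac{\mathbb E\|x_1\|^{1+q}}{\kappa W_SN}\sum_{x\in\mathcal X}w_S(x)|b^\top x|.$$

By homogeneity, its expectation over uniform points is the **continuous objective**

$$\mathcal J_S(b)=\frac1{\kappa W_S}\sum_{i\in U}\mathbb E\big[w_S(x_i)\,|b^\top x_i|\big].$$

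Let $\epsilon$ be the largest Lipschitz constant of $\widehat{\mathcal J}_S-\mathcal J_S$ on $\mathbb R^D$, over all $S$. Both functions vanish at $0$, so they differ by at most $\epsilon$ on the sphere. Our deterministic results are stated in terms of

$$\eta=\max\{\|G-I\|,\ \epsilon\}.$$

A unit vector is a **critical point** of $\widehat{\mathcal J}_S$ if all one-sided derivatives along the sphere are nonnegative there. Equivalently, some subgradient is parallel to it.

### 3.2 Analysis of the continuous problem

Let $(Z,Y)\in\mathbb R^m\times\mathbb R$ be centered and jointly Gaussian, with $\operatorname{Cov}Z=\Sigma$, $\mathbb EY^2=1$ and $\mathbb E[YZ]=v$. With $w(z)=\min_k|z_k|^q$, define

$$W(\Sigma)=\mathbb E\,w(Z),\qquad \Psi(\Sigma,v)=\kappa^{-1}\mathbb E\big[w(Z)|Y|\big],\qquad H(\Sigma)=\nabla_v^2\Psi(\Sigma,0).$$

The function $\Psi(\Sigma,\cdot)$ is even, and $\Psi(\Sigma,0)=W(\Sigma)$.

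For a unit vector $b$, put

$$c_i=b_i^\top b,\qquad s_i=\sqrt{1-c_i^2},\qquad y=B_S^\top b,\qquad v_i=(y-c_ig_i)/s_i.$$

Taking $Z=B_S^\top x_i$ and $Y=b^\top x_i/s_i$ gives

$$\mathcal J_S(b)=\sum_{i\in U}f_i(b),\qquad f_i(b)=s_i\,\psi_i(v_i),\qquad \psi_i(v)=\frac{\Psi(G_S-g_ig_i^\top,\,v)}{W(G_S)}. \tag{4}$$

A term with $s_i=0$ is zero. For $S=\emptyset$ we set $\psi_i\equiv1$, and (4) is the sum of sines studied by Tsakiris and Vidal. The effect of the weights is contained in the factors $\psi_i$, which the next theorem controls uniformly in $m$.

**Theorem 1.** *There is $\delta_0>0$, depending only on $q$, such that the following hold for all $m\ge1$ and all $\Sigma$ with $\delta:=\|\Sigma-I\|\le\delta_0$.*

1. *$cm^{-q}\le W(\Sigma)\le Cm^{-q}$.*
2. *$0\le\Psi(\Sigma,v)-W(\Sigma)\le Cm^{-q-1}\|v\|^2$ whenever $v^\top\Sigma^{-1}v\le1$.*
3. *$0\preceq H(\Sigma)\preceq Cm^{-q-1}I$, and $H(I)=\frac qmW(I)\,I$.*
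4. *$|W(\Sigma)-W(I)|+\|H(\Sigma)-H(I)\|\le Cm^{2-q}\delta$.*

The lower bound in part 2 is a correlation inequality. It says that $\min_k|Z_k|^q$ is nonnegatively correlated with the absolute value of every centered variable that is jointly Gaussian with $Z$.

Informally, the theorem shows that near a remaining normal $b_j$,

$$\mathcal J_S(b)\approx\text{const}+\|b-b_j\|+\frac{q(n-m)}{2m}\|B_S^\top b\|^2.$$

The cluster on $\mathcal H_j$ creates a corner of slope one, while the other clusters together create a quadratic penalty. For $m\ll n$, the slope of this penalty at $b_j$ is

$$\ell_j=\frac{qn}{m}\|g_j\|, \tag{5}$$

which we call the **load** on $b_j$. Roughly speaking, $b_j$ remains a local minimizer when its load is below one.

The mechanism can be seen exactly in an example. Let $q=1$ and $S=\{1\}$. Suppose that $b_1^\top b_2=\sin\varphi_0$ with $0<\varphi_0<\pi/2$, and that all other pairs of normals are orthogonal. For unit variances and correlation $v$, one has $\mathbb E|ZY|=\kappa^2(\sqrt{1-v^2}+v\arcsin v)$. Hence, on the circle through $b_1$ and $b_2$,

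$$\mathcal J_S=(n-2)(\cos\varphi+\varphi\sin\varphi)+\tfrac\pi2\cos\varphi_0\,|\sin(\varphi-\varphi_0)|,\qquad b_1^\top b=\sin\varphi.$$

Thus $b_2$ is not critical once $(n-2)\varphi_0>\pi/2$. With twelve hyperplanes, this already happens when $b_1$ and $b_2$ are $80^\circ$ apart.

### 3.3 Analysis of the discrete problem

Our first result shows that the penalty does not move the solution far, however large $n$ is.

**Theorem 2.** *There are $\eta_0,C_1>0$, depending only on $q$, such that the following holds if $\eta\le\eta_0$. For every $S\subsetneq[n]$, every global minimizer of $\widehat{\mathcal J}_S$ on the sphere lies within distance $C_1\eta$ of $\pm b_j$ for some $j\notin S$.*

Whether the minimizer equals $\pm b_j$ is a finer question. Let $\Lambda(r)=r-1-\log r$ and

$$\tau_*=\Big(\max_{0<r\le1}r\Lambda(r)\Big)^{-1/2}=\frac1{\sqrt{r_*(1-r_*)}}=2.485\ldots,$$

where $r_*=0.2031\ldots$ is the solution of $\log r=2(r-1)$ in $(0,1)$. The following is our main result.

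**Theorem 3.** *Fix $q>0$ and $\tau>0$. In the random model, the following hold with high probability.*

1. *If $\tau<\tau_*$ and $qn\le\tau\sqrt{D\log D}$, then every run is exact.*
2. *If $\tau>\tau_*$ and $qn\ge\tau\sqrt{D\log D}$, then no run is exact. In fact, no run begins with normals of $\lceil6\log n\rceil$ distinct hyperplanes of the arrangement.*
3. *If $qn\ge2.71\sqrt{D\log D}$, then the conclusion of part 2 holds even when each round may return an arbitrary critical point of its objective.*

The constant arises from a competition. The algorithm essentially selects the normal with the smallest load, and $\ell_j^2\approx q^2n^2\chi_m^2/(m^2D)$. For small $m$, some remaining normal is almost orthogonal to all the earlier ones, so the smallest load is tiny. For large $m$, the distortion is spread over many directions, so every load is small. The hardest round lies in between, near $m=r_*\tau_*^2\log D\approx1.25\log D$. Part 3 shows that a different solver could improve the constant by less than ten percent.

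By contrast, exact deletion succeeds with high probability for $n\le cD$. This follows from the unweighted case $S=\emptyset$ of Theorem 2 and Lemma 7 below, applied to each subarrangement. The barrier in Theorem 3 is therefore due to the weights.

Our last theorem shows how to undo their effect.

**Theorem 4.** *Suppose that $\eta\le1/100$. If the unweighted recursion (3) starts at an angle less than $1/30$ from $b_j$, then it reaches $b_j$ exactly after at most $3n$ linear programs, and stays there.*

## 4. Proofs

### 4.1 Proof of Theorem 1

We start with a tail bound.

**Lemma 5.** *Let $Z\sim\mathcal N(\zeta,\Sigma)$ in $\mathbb R^m$, with $\frac12I\preceq\Sigma\preceq2I$ and $\|\zeta\|\le t/2$. Then $\mathbb P(\min_k|Z_k|>t)\le2e^{-cmt}$.*

*Proof.* We use $\mathbb P(\chi_m^2\ge a)\le2^{m/2}e^{-a/4}$. If $t\ge10$, the event implies $\|Z-\zeta\|\ge t\sqrt m/2$, which has probability at most $2^{m/2}e^{-mt^2/32}\le e^{-cmt}$.

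If $t\le10$, write $Z=X/\sqrt2+\Xi$, with $X$ standard Gaussian and $\Xi\sim\mathcal N(\zeta,\Sigma-\frac12I)$ independent of $X$. Outside an event of probability at most $e^{-m}$ we have $\|\Xi\|\le10\sqrt m$, and then at least half of the $|\Xi_k|$ are at most $15$. Given $\Xi$, each corresponding coordinate satisfies $|Z_k|\le t$ independently, with probability at least $ct$. The total probability is thus at most $e^{-m}+e^{-cmt}$. ∎

Throughout the rest of the proof, $\delta\le1/4$, $A=\Sigma^{-1}$, $V=AZ$ and $\beta=Av$.

**Moments and derivatives.** Lemma 5 gives $\mathbb E\,w(Z)^2\le Cm^{-2q}$. A union bound gives $\mathbb P(\min_k|Z_k|\le t)\le mt$. Together these prove part 1.

When $v^\top Av<1$, the density of $(Z,Y)$ satisfies $\partial_{v_k}=\partial_{z_k}\partial_y$. Apply this twice and integrate by parts in $y$, using that the second derivative of $|y|$ is twice the point mass at $0$. This yields the first two of the identities

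$$H(\Sigma)=\mathbb E\big[w(Z)(VV^\top-A)\big],\qquad \nabla_v^2\Psi(\Sigma,v)=H(\Sigma-vv^\top),\qquad dW=\tfrac12\operatorname{tr}(H\,d\Sigma). \tag{6}$$

The third follows by differentiating the density of $Z$.

By symmetry, $H(I)$ is a multiple of $I$. For $\Sigma=I$, polar coordinates give $\mathbb E[w(Z)\|Z\|^2]=(m+q)W(I)$. Hence $H(I)=\frac qmW(I)I$.

Next, differentiate $W$ and the first formula of (6) along the segment from $I$ to $\Sigma$. The logarithmic derivative of the density is $O(\delta(m+\|z\|^2))$, and the derivative of $Azz^\top A-A$ is $O(\delta(1+\|z\|^2))$. Both derivatives are therefore bounded by

$$C\delta\,\mathbb E\big[w(Z)(m+\|Z\|^2)^2\big]\le C\delta m^{2-q}.$$

This proves part 4.

**An auxiliary function.** Let $p$ be the standard normal density, and define

$$\sigma(y)=\int_0^\infty(1-\kappa r)\,e^{-|y|r-r^2/2}\,dr.$$

For $y\ge0$ we have $\sigma(y)p(y)=\int_y^\infty(1-\kappa(s-y))p(s)\,ds$. The derivative of this expression is $-p(y)+\kappa\int_y^\infty p$, which vanishes at $0$. It follows that $\sigma\in C^2(\mathbb R)$, that $\sigma,\sigma',\sigma''$ are bounded, and that

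$$(\sigma p)''=(|y|-\kappa)\,p. \tag{7}$$

We claim that $\sigma>0$ and $\sigma-\sigma''>0$. Since $1-\kappa r$ changes sign only at $r=1/\kappa$,

$$\sigma(y)\ge e^{-|y|/\kappa}\sigma(0)=e^{-|y|/\kappa}(\kappa^{-1}-\kappa)>0.$$

The function $\sigma-\sigma''$ is given by the same integral with $(1-r^2)(1-\kappa r)$ in place of $1-\kappa r$. This polynomial exceeds $0.4$ on $[0,\frac12]$. It is negative only on $(1,1/\kappa)$, an interval shorter than $0.26$, where it exceeds $-0.12$. The exponential factor decreases in $r$, so the integral is positive.

**Integration by parts.** Realize $Z_k=\nu_k^\top x$ and $Y=u^\top x$, where $x$ has the standard Gaussian density $\gamma$ on $\mathbb R^{m+1}$. Let $\partial_k$ denote differentiation along $d_k=\sum_lA_{kl}\nu_l$. Moving along $d_k$ changes $Z_k$ and fixes the other coordinates of $Z$. For $h=1$ or $h=\sigma$, we have $\partial_k\partial_l(h(Y)\gamma)=\Theta_{kl}\gamma$, where

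$$\Theta_{kl}=h(Y)(V_kV_l-A_{kl})-h'(Y)(\beta_kV_l+\beta_lV_k)+h''(Y)\beta_k\beta_l.$$

Define the matrix $M^h$ by $M^h_{kl}=\mathbb E[w(Z)\Theta_{kl}]$. Then $M^1=H(\Sigma)$.

Write $u=\sum_kv_kd_k+u_\perp$, with $u_\perp$ orthogonal to every $\nu_k$. Since $w(Z)$ is constant along $u_\perp$, derivatives in that direction integrate to zero against it. By (7),

$$\kappa\big(\Psi(\Sigma,v)-W(\Sigma)\big)=\int w(Z)\,\partial_u^2\big(\sigma(Y)\gamma\big)\,dx=v^\top M^\sigma v. \tag{8}$$

We now estimate $M^h$ for $m\ge3$. We use

$$w(Z)=\int_0^\infty\prod_r\mathbf 1\{|Z_r|>t\}\,d(t^q).$$

The function $\Theta_{kl}\gamma$ integrates to zero on every line parallel to $d_k$ or to $d_l$. So for $r\in\{k,l\}$ we may replace $\mathbf 1\{|Z_r|>t\}$ by $-\mathbf 1\{|Z_r|\le t\}$. With $Q=\{k,l\}$, a set of one or two elements, this gives

$$M^h_{kl}=(-1)^{|Q|}\int_0^\infty\mathbb E[\Theta_{kl};\,\mathcal A_{Q,t}]\,d(t^q), \tag{9}$$

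where $\mathcal A_{Q,t}$ is the event that $|Z_r|\le t$ precisely for $r\in Q$.

Condition on $Z_Q=z$, with $\|z\|_\infty\le t$. The remaining coordinates have covariance between $\frac34I$ and $\frac54I$, and mean of norm at most $\sqrt2\,t\,\delta/(1-\delta)\le t/2$. Lemma 5 therefore applies to them. Since $Z_Q$ has bounded density, the Cauchy–Schwarz inequality gives, for any random variable $F$,

$$\mathbb E[|F|;\,\mathcal A_{Q,t}]\le Ct^{|Q|}e^{-cmt}\sup_{\|z\|_\infty\le t}\mathbb E[F^2\mid Z_Q=z]^{1/2}. \tag{10}$$

The Gaussian variable $V_k-Z_k$ has variance $O(\delta^2)$. Hence for $k\in Q$, the conditional mean of $V_k$ is $O(t)$ and its conditional standard deviation is $O(\delta)$. Also $\|\beta\|\le C$, and $|A_{kl}|\le C\delta$ for $k\ne l$. Consequently:

- For $k\ne l$, the conditional $L^2$ norm of $\Theta_{kl}$ is at most $C(\delta+t+t^2+|\beta_k\beta_l|)$.
- The conditional $L^2$ norm of $\Theta_{kk}+A_{kk}h(Y)-\beta_k^2h''(Y)$ is at most $C(\delta+t+t^2)$.

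Substituting in (9) and (10), we get $|M^h_{kl}|\le Cm^{-q-2}(\delta+m^{-1}+|\beta_k\beta_l|)$ for $k\ne l$. Together with the diagonal estimate, this gives, in operator norm,

$$M^h=\operatorname{diag}(\Delta_k)+O\big(m^{-q-1}(\delta+m^{-1})\big), \tag{11}$$

where

$$\Delta_k=\int_0^\infty\mathbb E\big[A_{kk}h(Y)-\beta_k^2h''(Y);\,\mathcal A_{\{k\},t}\big]\,d(t^q).$$

By (10), $|\Delta_k|\le Cm^{-q-1}$. Thus $\|M^h\|\le Cm^{-q-1}$, a bound which for $m\le2$ is immediate from the definition. This proves the upper bounds in parts 2 and 3.

**Positivity for large $m$.** Take $h=\sigma$. Since $\beta_k^2\le A_{kk}\,v^\top Av\le A_{kk}$, the integrand of $\Delta_k$ is at least $A_{kk}\min\{\sigma,\sigma-\sigma''\}(Y)$. It is therefore positive, and it is at least $c$ when $|Y|\le3$.

Let $|z|\le t\le c/m$. Given $Z_k=z$, a union bound shows that with probability at least $\frac12$ we have $|Y|\le3$ and $|Z_r|>t$ for all $r\ne k$. Hence

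$$\Delta_k\ge c\int_0^{c/m}t\,d(t^q)\ge cm^{-q-1}.$$

By (11), $M^\sigma\succ0$ whenever $m\ge m_0$ and $\delta$ is below a constant, where both $m_0$ and this constant depend only on $q$.

**Positivity for $m<m_0$.** First let $\Sigma=I$ and $v\ne0$. Then $Y=v^\top Z+\sqrt{1-\|v\|^2}\,X_0$, with $X_0$ an independent standard Gaussian. Average $|Y|$ over $X_0$ and over the signs of the $Z_k$. The result is convex and even in each $Z_k$, hence nondecreasing in $|Z_k|$. If $v_k\ne0$ it is unbounded in $Z_k$, hence strictly increasing for large $|Z_k|$.

Conditioning on $\min_k|Z_k|>t$ preserves the independence and symmetry of the coordinates, and strictly increases every quantile of each $|Z_k|$. Therefore $\mathbb E[\,|Y|\mid\min_k|Z_k|>t\,]>\kappa$ for $t>0$. Integrating over $t$ gives $\Psi(I,v)>W(I)$.

Now fix $m$, and suppose that (8) is negative along a sequence $(\Sigma_s,v_s)$ with $\Sigma_s\to I$. Pass to a subsequence with $v_s\to v$ and $v_s/\|v_s\|\to e$. By dominated convergence, $M^\sigma$ is continuous in $(\Sigma,v)$, so $e^\top M^\sigma(I,v)e\le0$. If $v\ne0$, this contradicts $\Psi(I,v)>W(I)$. If $v=0$, it contradicts $M^\sigma(I,0)=\mathbb E[\sigma(Y)]\,H(I)\succ0$.

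Since only finitely many $m$ are involved, a single $\delta_0$ gives the lower bound in part 2 for all $m$. Finally, $\Psi(\Sigma,\cdot)$ is then minimal at $0$, so $H(\Sigma)\succeq0$. ∎

### 4.2 Preliminaries on the weighted objective

Put $a_i=\psi_i(0)$. We use the formulas of §3.2 to define $f_i(b)$ also for non-unit $b$, as long as $|c_i|<1$ and $v_i$ is small.

**Lemma 6.** *Let $S\ne\emptyset$ and $i\in U$. Suppose that $\|G_S-I\|\le\delta$ and $\|g_i\|\le\delta$, where $\delta$ is below a small constant. Then, on the whole domain of $\psi_i$,*

$$|a_i-1|\le C\|g_i\|^2/m,\qquad a_i\le\psi_i(v)\le a_i+C\|v\|^2/m. \tag{12}$$

*For $\|v\|\le\delta$, the Hessian $\nabla^2\psi_i(v)$ is positive semidefinite, has norm at most $C/m$, and equals $\frac qmI+O(m^2\delta)$. If $|c_i|\le\frac12$ and $\|v_i\|\le\delta$, then*

$$\nabla f_i(b)=B_ST_iv_i+e_ib_i,\qquad |e_i|\le C\big(|c_i|+\|g_i\|\,\|v_i\|/m\big), \tag{13}$$

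*where the matrix $T_i$ has the same three properties as the Hessian.*

*Proof.* By (6),

$$W(G_S-g_ig_i^\top)-W(G_S)=-\tfrac12\int_0^1g_i^\top H(G_S-\theta g_ig_i^\top)\,g_i\,d\theta,$$

and $\nabla^2\psi_i(v)=H(G_S-g_ig_i^\top-vv^\top)/W(G_S)$. Theorem 1 now gives (12) and the claims on the Hessian.

As $\psi_i$ is even, $\nabla\psi_i(v_i)=T_iv_i$ with $T_i=\int_0^1\nabla^2\psi_i(\theta v_i)\,d\theta$. The chain rule gives (13) with

$$e_i=-\frac{c_i}{s_i}\big(\psi_i(v_i)-v_i^\top T_iv_i\big)-g_i^\top T_iv_i.\qquad ∎$$

For $S=\emptyset$, (12) and (13) hold with $a_i=1$ and with all terms involving $g_i$ or $v_i$ omitted. We read the formulas below in the same way.

The $g_i$ are the columns of an off-diagonal block of $G$, which has $m$ rows and norm at most $\eta$. For small $\eta$ it follows that

$$\sum_{i\in U}\|g_i\|^2\le m\eta^2,\qquad \sum_{i\in U}|a_i-1|\le C\eta^2. \tag{14}$$

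### 4.3 Proof of Theorem 2

Let $b$ be a unit vector and $s=\min_{i\in U}s_i$. We have $1-s_i=c_i^2/(1+s_i)$ and $\sum_ic_i^2\le1+\eta$. So (12) and (14) give

$$\widehat{\mathcal J}_S(b)\ge\sum_{i\in U}s_i-C\eta\ge|U|-\frac{1+\eta}{1+s}-C\eta.$$

By (14), some $j\in U$ satisfies $|U|\,\|g_j\|^2\le m\eta^2$. At the point $b_j$ we have $\|v_i\|\le2(\|g_j\|+\|g_i\|)$ for $i\ne j$. Hence

$$\widehat{\mathcal J}_S(b_j)\le\sum_{i\in U\setminus\{j\}}\big(a_i+C\|v_i\|^2/m\big)+\eta\le|U|-1+C\eta.$$

Any global minimizer therefore satisfies $(1+\eta)/(1+s)\ge1-C\eta$. For small $\eta$ this forces $s\le C\eta$. ∎

### 4.4 Proof of Theorem 3

We first describe the objective inside the Euclidean ball $\mathcal N_j$ of radius $C_1\eta$ about $b_j$.

**Lemma 7.** *Let $\eta$ be below a small constant, and let $j\in U$. There is a positive semidefinite matrix function $T$ on $\mathcal N_j$, satisfying*

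$$\|T\|\le Cn/m,\qquad T=(n-m-1)\big(\tfrac qmI+O(m^2\eta)\big),$$

*such that for every unit $b\in\mathcal N_j$,*

$$\widehat{\mathcal J}_S(b)-\widehat{\mathcal J}_S(b_j)\ge(1-C\eta)\|b-b_j\|+\int_0^1(y-g_j)^\top T(b_\theta)\big(g_j+\theta(y-g_j)\big)\,d\theta, \tag{15}$$

*where $b_\theta=b_j+\theta(b-b_j)$. In particular, if $S=\emptyset$ or $\|g_j\|\sup\|T\|\le1-C\eta$, then $b_j$ is the only minimizer among the unit vectors of $\mathcal N_j$.*

*Proof.* On $\mathcal N_j$ we have $\sum_{i\in[n]\setminus\{j\}}c_i^2\le C\eta^2$. Thus $\|y\|\le C\eta$, and $\|v_i\|\le C\eta$ for $i\in U\setminus\{j\}$. All sums below are over these indices.

Put $T=\sum T_i/s_i$. Its stated properties follow from Lemma 6. By (13) and (14), $\sum e_i^2\le C\eta^2$, so $\|\sum e_ib_i\|\le C\eta$. Moreover,

$$\Big\|\sum T_iv_i-Ty\Big\|\le\frac Cm\sum|c_i|\,\|g_i\|\le C\eta^2.$$

Hence $\nabla\sum f_i=B_STy+O(\eta)$, which we integrate from $b_j$ to $b$. The remaining term satisfies $f_j(b_j)=0$ and $f_j(b)\ge a_js_j\ge(1-C\eta)\|b-b_j\|$. Passing to $\widehat{\mathcal J}_S$ costs at most $\eta\|b-b_j\|$. This proves (15).

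Since $T\succeq0$ and $\|y-g_j\|\le(1+\eta)\|b-b_j\|$, the integral in (15) is at least $-(1+\eta)\|g_j\|\sup\|T\|\,\|b-b_j\|$. The last claim follows. ∎

From now on we work on the event $\mathcal E$ of Lemma 12 in the Appendix, and we take $D$ large. All error terms are deterministic and uniform in $S$ and $j$. On $\mathcal E$ we have $\mu:=\max_{i\ne j}|g_{ij}|\le C\sqrt{L/D}$.

For $1\le m\le L^3$, Lemma 6 then applies at $b=b_j$ with $\delta=\tilde O(D^{-1/2})$, whether or not $\eta$ is small. At that point, for $i\in U\setminus\{j\}$,

$$v_i=g_j+\tilde O(D^{-1}),\qquad T_i=\tfrac qmI+\tilde O(D^{-1/2}),\qquad e_i=\tilde O(D^{-1/2}). \tag{16}$$

**Lemma 8.** *Let $n\ge\sqrt D$, $1\le m\le L^3$ and $j\in U$. If $b_j$ is a critical point of $\widehat{\mathcal J}_S$, then*

$$\|g_j\|\le\Big(1+\frac Cm+o(1)\Big)\frac m{qn}+\tilde O(D^{-1}).$$

*Proof.* We may assume $g_j\ne0$. Put $\hat g=g_j/\|g_j\|$, and let $u$ be the unit vector in the direction of $\|g_j\|b_j-B_S\hat g$. Then $u\perp b_j$, and

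$$B_S^\top u=-\hat g+\tilde O(D^{-1/2}),\qquad b_i^\top u=\tilde O(D^{-1/2})\quad(i\in U\setminus\{j\}).$$

By (13) and (16), each of these $n-m-1$ indices satisfies $u^\top\nabla f_i(b_j)=-\frac qm\|g_j\|+\tilde O(D^{-1})$.

Along the arc $b_j\cos\theta+u\sin\theta$, $\theta\ge0$, the term $f_j$ equals $\psi_j(B_S^\top u)\sin\theta$. By (12), its derivative at $0$ is at most $1+C/m+o(1)$. Criticality therefore requires

$$0\le1+\frac Cm+o(1)+\epsilon-(n-m-1)\Big(\frac qm\|g_j\|-\tilde O(D^{-1})\Big),$$

and $\epsilon\le1/D$ on $\mathcal E$. ∎

The next lemma shows that a global minimizer essentially selects the smallest load.

**Lemma 9.** *Let $\sqrt D/L\le n\le3q^{-1}\sqrt{DL}$ and $1\le m\le L^3$. Put $\ell_{\min}=\min_{i\in U}\ell_i$.*

1. *If $b_j$, with $j\in U$, is a global minimizer of $\widehat{\mathcal J}_S$, then $\ell_j^2\le\ell_{\min}^2+o(1)$.*
2. *If $\ell_{\min}\le1-\delta$ for a fixed $\delta>0$, then every global minimizer equals $\pm b_j$ for some $j\in U$.*

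*Proof.* Put $\lambda=qn/m$. In this range $\eta=\tilde O(D^{-1/4})$, and $\ell_j\le qn\mu\le CL$.

By Lemma 6, (16) and Taylor's formula, for $i\in U\setminus\{j\}$,

$$f_i(b_j)=a_i-\tfrac12g_{ij}^2+\frac q{2m}\|g_j\|^2+\tilde O(D^{-3/2}).$$

We have $a_j=1+\tilde O(D^{-1})$, and on $\mathcal E$ also $\sum_{i\in U\setminus\{j\}}g_{ij}^2=n/D+\tilde O(D^{-3/4})$. Summing over $i$ gives

$$\widehat{\mathcal J}_S(b_j)=K_S+\tfrac\lambda2\|g_j\|^2+\tilde O(D^{-3/4}),\qquad K_S=\sum_{i\in U}a_i-1-\frac n{2D}.$$

The constant $K_S$ does not depend on $j$. Since $\lambda=\tilde O(D^{1/2})$,

$$\lambda\big(\widehat{\mathcal J}_S(b_j)-K_S\big)=\tfrac12\ell_j^2+o(1). \tag{17}$$

This proves part 1.

For part 2, Lemma 7 gives $T=\lambda(I+\tilde O(D^{-1/4}))$. Let $b\in\mathcal N_j$ be a unit vector, and put $z=\lambda\|y\|$. Then $\lambda$ times the integral in (15) equals

$$\tfrac12(z^2-\ell_j^2)+\tilde O(D^{-1/4})\,(z^2+\ell_j^2).$$

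Also $\lambda\|b-b_j\|\ge(1-o(1))|z-\ell_j|$. Combining these with (15) and (17),

$$\lambda\big(\widehat{\mathcal J}_S(b)-K_S\big)\ge(1-o(1))\big(|z-\ell_j|+\tfrac12z^2\big)-o(1)\ge\tfrac12\min\{\ell_j,1\}^2-o(1).$$

By Theorem 2, a global minimizer lies, up to sign, in some $\mathcal N_j$. Comparing the last bound with (17) at an index of smallest load, we get $\ell_j\le1-\delta+o(1)$. Thus $\|g_j\|\sup\|T\|\le1-\delta/2$, and Lemma 7 shows that the minimizer is $\pm b_j$. ∎

It remains to understand the loads. Write $b_j=\xi_j/\|\xi_j\|$, with $\xi_1,\dots,\xi_n$ independent standard Gaussian vectors. For $j\in U$, let $\chi_{S,j}$ be the squared norm of the projection of $\xi_j$ onto the column space of $B_S$. On $\mathcal E$, for $m\le L^3$, we have $\|G_S-I\|\le m\mu=o(1)$ and $\|\xi_j\|^2=(1+o(1))D$. Therefore

$$D\|g_j\|^2=(1+o(1))\chi_{S,j},\qquad \ell_j^2=(1+o(1))\,\frac{q^2n^2}{Dm}\cdot\frac{\chi_{S,j}}m. \tag{18}$$

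Probabilities below are computed without conditioning on $\mathcal E$. For $0<r\le1$,

$$\frac c{\sqrt m}\,e^{-m\Lambda(r)/2}\le\mathbb P(\chi_m^2\le mr)\le e^{-m\Lambda(r)/2}. \tag{19}$$

The upper bound is Chernoff's. The lower bound follows from $\mathbb P(\chi_m^2\le a)\ge e^{-a/2}(a/2)^{m/2}/\Gamma(m/2+1)$ and Stirling's formula.

**Lemma 10.** *Fix $\alpha\in(0,1)$, and define $\rho_m\in(0,1)$ by $m\Lambda(\rho_m)=(1-\alpha)L$. If $n\ge\sqrt D/L$, then with high probability every $S$ with $1\le m\le L^3$ admits some $j\in U$ with $\chi_{S,j}\le m\rho_m$.*

*Proof.* Fix $S$ and condition on $(\xi_k)_{k\in S}$. The variables $\chi_{S,j}$, $j\in U$, are independent with law $\chi_m^2$. By (19), the probability that all of them exceed $m\rho_m$ is at most

$$\exp\big(-c(n-m)m^{-1/2}D^{-(1-\alpha)/2}\big)\le\exp(-D^{\alpha/3}).$$

There are at most $e^{CL^4}$ sets $S$, so a union bound applies. ∎

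**Proof of part 1.** It suffices to show that, for every $S$, each global minimizer of $\widehat{\mathcal J}_S$ is $\pm b_j$ with $j\in U$.

For $m=0$, this follows from Theorem 2 and Lemma 7. The same two results apply if $m>L^3$ or $n<\sqrt D/L$, because then

$$\|g_j\|\sup\|T\|\le Cn\mu/\sqrt m\le CL^{-1/2}\qquad\text{for all }j\in U.$$

In the remaining cases, choose $\alpha$ with $\tau^2<(1-\alpha)\tau_*^2$. Lemma 10 and (18) give

$$\ell_{\min}^2\le(1+o(1))\,\tau^2\,\frac{L\rho_m}m=(1+o(1))\,\frac{\tau^2\rho_m\Lambda(\rho_m)}{1-\alpha}\le\frac{(1+o(1))\,\tau^2}{(1-\alpha)\tau_*^2}.$$

The right-hand side is bounded away from $1$, so part 2 of Lemma 9 applies.

**Counting orders.** The order in which the algorithm finds normals depends on the whole dataset. To prove the negative statements, we therefore count all orders that satisfy certain necessary conditions.

For a fixed tuple $(j_1,\dots,j_{k+1})$ of distinct indices with $k=O(L)$, put

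$$X_m=\frac1m\,\chi_{\{j_1,\dots,j_m\},\,j_{m+1}},\qquad 1\le m\le k.$$

Revealing $\xi_{j_1},\xi_{j_2},\dots$ in turn shows that the $X_m$ are independent, with $mX_m\sim\chi_m^2$.

Let $R$ be of order $L$, with $R\le q^2n^2/D$. Suppose that $m$ is also of order $L$, and that $b_{j_{m+1}}$ is critical for $S=\{j_1,\dots,j_m\}$. Then on $\mathcal E$, Lemma 8 and (18) give

$$X_m\le m/R+o(1). \tag{20}$$

**Proof of part 3.** Take $R=14.6\log n$. For large $D$ we have $R\le q^2n^2/D$, because $n^2/\log n$ is increasing and $2\cdot2.71^2>14.6$.

Let $k=\lfloor0.36R\rfloor$, and fix a small $\alpha>0$. By (19), the expected number of tuples satisfying (20) for all $\alpha R\le m\le k$ is at most

$$n^{k+1}\exp\Big(-\sum_{\alpha R\le m\le k}\frac m2\,\Lambda\Big(\frac mR+o(1)\Big)\Big)=\exp\Big(R^2\Big[\frac{0.36}{14.6}-\frac12\int_\alpha^{0.36}r\Lambda(r)\,dr+o(1)\Big]\Big).$$

An antiderivative of $r\Lambda(r)$ is $r^3/3-r^2/4-\frac12r^2\log r$. It gives

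$$\frac12\int_0^{0.36}r\Lambda(r)\,dr>0.02467>0.02466>\frac{0.36}{14.6}.$$

For small $\alpha$, the expectation thus tends to zero. Since $k+1\le6\log n$, part 3 follows from Markov's inequality.

**Proof of part 2.** By part 3, we may assume that $\tau\sqrt{DL}\le qn\le2.71\sqrt{DL}$. Then $n=D^{1/2+o(1)}$. Take $R=\tau^2L$.

Since $\tau>\tau_*$, there are $0<r_1<r_*<r_2<0.3$ and $\delta>0$ such that $\tau^2r\Lambda(r)\ge1+\delta$ on $[r_1,r_2]$. Let $k=\lfloor r_2R\rfloor$, and fix a small $\alpha>0$.

Suppose that $\mathcal E$ and the conclusion of Lemma 10 hold, and that a run begins with $\pm b_{j_1},\dots,\pm b_{j_{k+1}}$. Then the tuple satisfies two families of constraints.

- For $\alpha L\le m<r_1R$, part 1 of Lemma 9, Lemma 10 and (18) give $X_m\le\rho_m+o(1)$. Here $\rho_m$ is bounded away from $0$ and $1$. By (19), a fixed tuple satisfies this constraint with probability at most $D^{-(1-\alpha)/2+o(1)}$.
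- For $r_1R\le m\le k$, inequality (20) holds. Since $m\Lambda(m/R)\ge(1+\delta)L$, a fixed tuple satisfies it with probability at most $D^{-(1+\delta)/2+o(1)}$.

Each index can be chosen in at most $D^{1/2+o(1)}$ ways, and at most $\alpha L+1$ indices are unconstrained. By independence, the expected number of tuples that satisfy all the constraints is at most

$$\exp\Big(\frac{L^2}2\big[\alpha+\alpha r_1\tau^2-\delta(r_2-r_1)\tau^2+o(1)\big]\Big).$$

This tends to zero for small $\alpha$. Since $k+1\le6\log n$ for large $D$, part 2 follows. ∎

### 4.5 Proof of Theorem 4

Let $f=\widehat{\mathcal J}_\emptyset$. This function is convex and positively homogeneous, and $f\le2n$ on the sphere.

Consider an arc $b_j\cos\theta+u\sin\theta$, with $u\perp b_j$ a unit vector and $0\le\theta\le1/10$. Along it, the derivative of $\mathcal J_\emptyset$ is

$$\cos\theta-\sum_{i\ne j}c_ic_i'/s_i.$$

The vector $(c_i)_{i\ne j}$ has norm at most $0.111$, and its derivative has norm at most $1.005$. So the sum is at most $0.113$ in absolute value. As $\epsilon\le1/100$, all difference quotients of $f$ along the arc lie in $[\frac12,\frac32]$.

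Let $\Omega$ be the set of unit vectors at angle less than $1/10$ from $b_j$ at which $f<f(b_j)+1/20$. The initial point lies in $\Omega$. If $a\in\Omega$, every point of the segment from $a$ to $b^+$ has norm at least $1$ and value at most $f(a)$. The normalized segment therefore also has $f\le f(a)$. It cannot reach angle $1/10$, where $f\ge f(b_j)+1/20$. Thus all iterates lie in $\Omega$.

Let $\theta$ be the angle of the current iterate $a$ from $b_j$, and put $\alpha=1/(8n)$.

If $\theta\ge\alpha$, rotate $a$ by $\alpha$ towards $b_j$ and divide by $\cos\alpha$. The resulting point is feasible in (3), so the next value of $f$ is at most

$$\frac{f(a)-\alpha/2}{\cos\alpha}\le f(a)-\frac\alpha2+2n\alpha^2=f(a)-\frac1{32n}.$$

There can be at most $32n/20$ such steps.

If $\theta<\alpha$, let $b\in\Omega$ have angle $\varphi>0$ from $b_j$. Then $0<a^\top b\le(1+\varphi\tan\theta)\cos\theta$, while

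$$f(b)\ge f(b_j)+\varphi/2>(1+\varphi\tan\theta)f(b_j).$$

Hence $f(b)/a^\top b>f(b_j)/a^\top b_j$, and the next iterate must be $b_j$. This includes the case $\theta=0$, so the recursion stays at $b_j$. ∎

## 5. Algorithmic Contributions

Theorems 2 and 4 suggest giving the two objectives different tasks. The weighted problem selects a hyperplane that has not yet been found, and the unweighted problem locates it exactly.

**Algorithm 1: Sequential hyperplane learning with unweighted refinement.** For $m=0,\dots,n-1$:

1. Let $a$ be a global minimizer of the weighted problem (2).
2. Starting from $a$, perform $3n$ steps of (3), using all of $\mathcal X$ with unit weights.
3. Let $\hat b_{m+1}$ be the resulting vector.

Finally, assign each point to its nearest hyperplane.

**Corollary 11.** *There are $\eta_1,c_1>0$, depending only on $q$, such that Algorithm 1 returns all $n$ normals exactly whenever $\eta\le\eta_1$. In the random model with $n\le c_1D$, with high probability it returns all normals and clusters every point correctly.*

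*Proof.* Suppose the first $m$ outputs are normals of distinct hyperplanes. If $\eta_1$ is small enough, Theorem 2 places $a$ at angle less than $1/30$ from a new normal, up to sign. Theorem 4 then shows that $\hat b_{m+1}$ is that normal. The first claim follows by induction.

In the random model, Lemma 12 gives $\eta\le C\sqrt{(n+L)/D}$. Almost surely, each point lies on only one hyperplane. ∎

## 6. Conclusions

Replacing deletion by distance weights reduces the number of random hyperplanes that sequential DPCP recovers exactly, from at least a constant multiple of $D$ to $(\tau_*+o(1))\sqrt{D\log D}$. The cause is a quadratic penalty generated by the remaining clusters, and it is most harmful after a logarithmic number of rounds. Refining each solution on the unweighted data restores exact recovery for a linear number of hyperplanes.

The analysis concerns noiseless, balanced clusters, and the phase transition is asymptotic in $D$. The positive results assume that the weighted non-convex problems are solved globally. The negative results concern exact recovery: by Theorem 2, when $n=o(D)$ the first wrong output is still close to a true normal. How such errors propagate through later rounds, and how noise and unequal cluster sizes move the transition, remain open.

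## Appendix A. Concentration Estimates

**Lemma 12.** *In the random model, with $b_j=\xi_j/\|\xi_j\|$, there is an event $\mathcal E$ of high probability on which:*

1. *$\|\xi_j\|^2=D(1+O(\sqrt{L/D}))$ and $|g_{ij}|\le C\sqrt{L/D}$ for all $i\ne j$.*
2. *$\big|\sum_{i\ne j}g_{ij}^2-n/D\big|\le C(\sqrt{nL}+L)/D$ for all $j$.*
3. *$\|G-I\|\le C\sqrt{(n+L)/D}$, provided that $n\le D$.*
4. *$\epsilon\le1/D$, and the same holds for every subarrangement.*

*Proof.* Parts 1–3 are standard; see Vershynin (2018, Chapters 2–4). Part 1 follows from Gaussian and spherical tail bounds and a union bound. For part 2, given $b_j$ the variables $Dg_{ij}^2$ are independent and subexponential with mean one, so Bernstein's inequality applies. Part 3 follows from part 1 and the bound $\|\Xi^\top\Xi/D-I\|\le C\sqrt{(n+L)/D}$ for the Gaussian matrix $\Xi=[\xi_1\cdots\xi_n]$.

For part 4, condition on the normals. Fix $S$, a cluster, and a coordinate $r$. As $b$ varies, the functions

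$$x\mapsto w_S(x)\operatorname{sign}(b^\top x)\,x_r$$

are bounded by $1$ and take at most $N^{CD}$ different vectors of values on $N$ points. By symmetrization and the maximal inequality for finite classes, the expected supremum of the difference between their empirical and true means is at most $C\sqrt{D\log N/N}$.

Now apply the bounded differences inequality (Boucheron et al., 2013) and a union bound over the at most $2^nnD$ choices. With high probability, all these suprema are at most $C\sqrt{(D+n)\log N/N}$.

A union bound gives $W_S\ge cn^{-q}$, and $\mathbb E\|x_1\|^{1+q}\le CD^{(1+q)/2}$. Summing over clusters and coordinates, we find that almost everywhere

$$\|\nabla(\widehat{\mathcal J}_S-\mathcal J_S)\|\le Cn^{q+1}D^{1+q/2}\sqrt{\frac{(D+n)\log N}N}.$$

For $N\ge(nD)^{2q+6}$ and large $D$, this is at most $1/D$. The estimate was made cluster by cluster, so it also covers every subarrangement. ∎
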